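\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Od}{O(N^{-\delta})}
\newenvironment{prf}{\noindent\emph{Proof.}}{\hfill$\square$\medskip}

\begin{document}

\begin{frontmatter}
\title{Exact worst-case large deviation asymptotics for supermartingales under an exponential moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Fix $\alpha\in(0,1)$ and $C_1>1$. We consider the supremum of $P(\max_{1\le k\le n}S_k\ge nx)$ over all supermartingales whose differences satisfy $E\exp\{|X_i|^{2\alpha/(1-\alpha)}\}\le C_1$. We determine it up to a factor $1+o(1)$ when $x>0$ stays bounded and $nx^2\to\infty$. For $\alpha<\frac12$ it is equivalent to an explicit multiple of $(C_1-1)\Lambda^{-1/2}e^{-\Lambda}$, where $\Lambda=(nx^2/(2\alpha))^\alpha$. For $\alpha\ge\frac12$ a correction of Cram\'er type enters the exponent. In this range of $x$, the result is the asymptotically exact form of the inequalities of Lesigne and Voln\'y and of Fan, Grama and Liu.
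\end{abstract}
\begin{keyword}
Large deviations; supermartingales; exact asymptotics; Cram\'er series
\MSC 60F10 \sep 60G42 \sep 60E15
\end{keyword}
\end{frontmatter}

\section{Introduction}
Consider supermartingale differences $(X_i,\F_i)_{i\ge1}$, so that $E(X_i|\F_{i-1})\le0$, with partial sums $S_k=X_1+\dots+X_k$. For martingales with $\sup_iEe^{|X_i|}<\infty$, Lesigne and Voln\'y \cite{LV01} found that $P(S_n\ge n)$ decays at least like $\exp\{-cn^{1/3}\}$, and that the power $\frac13$ cannot be increased. Fan, Grama and Liu \cite{FGL12} treated every power $\alpha\in(0,1)$. Under the condition
\begin{equation}\label{cond}
E\exp\{|X_i|^{\frac{2\alpha}{1-\alpha}}\}\le C_1\quad\mbox{for all } i,
\end{equation}
they proved that, for all $x>0$ and with an explicit $C(\alpha,x)$,
\begin{equation}\label{fgl}
P\Big(\max_{1\le k\le n}S_k\ge nx\Big)\le C(\alpha,x)\exp\Big\{-\Big(\frac{nx^2}{16}\Big)^\alpha\Big\}.
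\end{equation}
They also gave a stationary example in which this probability, at $x=1$, is at least $\exp\{-3n^\alpha\}$ for large $n$.

Inequality (\ref{fgl}) has since been extended to unequal Orlicz norms and Euclidean spaces by Li \cite{Li18}, to smooth Banach spaces by Fan and Giraudo \cite{FG19}, and to noncommutative martingales by Jiao, Luo and Zhou \cite{JLZ26}; see also \cite{FGL17}. A better constant in the exponent can be deduced from the moment inequality of Rio \cite{R09}. These bounds match the examples of \cite{LV01,FGL12} only up to a constant factor in the exponent. For i.i.d.\ sums under Cram\'er's condition, in contrast, Bahadur and Ranga Rao \cite{BR60} give the large deviation probability itself up to a factor $1+o(1)$.

We reach the same precision for the best possible right-hand side in (\ref{fgl}), provided that $x$ is bounded and $nx^2\to\infty$. For instance, when $\alpha=\frac12$, condition (\ref{cond}) reads $Ee^{X_i^2}\le C_1$. For fixed $C_1>1$ and $x>0$, the supremum over this class satisfies
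\begin{equation}\label{half}
\sup P\Big(\max_{1\le k\le n}S_k\ge nx\Big)\sim\frac{C_1-1}{\sqrt{2\pi x\sqrt n}}\exp\Big\{-x\sqrt n-\frac{x^2}6\Big\},\quad n\to\infty.
\end{equation}
We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants.

Section \ref{sec1} contains the statements. Their proofs occupy Sections \ref{sec2}--\ref{sec4}.

\section{Main Results}\label{sec1}
For $\alpha\in(0,1)$ put
\[
p=\frac{2\alpha}{1-\alpha},\quad r=\frac2p=\frac1\alpha-1,\quad
\Lambda=\Big(\frac{nx^2}{2\alpha}\Big)^\alpha,\quad
H=\int_0^1\frac{1-u^{1-\alpha}}{1-u}\,du .
\]
The role of the Cram\'er series is played by a function $q_\alpha$, defined as follows. The odd function $\chi(\theta)=\theta^{-1}\log\cosh\theta$ has an analytic inverse near $0$. Write
\[
\frac{2y}{\chi^{-1}(y)}=\sum_{j\ge0}a_jy^{2j}=1-\frac23y^2+\cdots,
\]
let $d=\lfloor\alpha/(1-\alpha)\rfloor$, and set
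\[
F(\beta,q,y)=\beta+\frac{q^{1/\alpha}}{4\beta}\sum_{j=0}^d\frac{a_j\,(2\alpha\beta^2q^{-r}y)^j}{1-j(1-\alpha)} .
\]
By the implicit function theorem, for small $y$ the system $F=1$, $\partial_\beta F=0$ has a unique solution $(\beta,q)$ near $(\frac12,1)$, and this solution is analytic in $y$. Its second component is $q_\alpha(y)$. Thus
\[
q_\alpha\equiv1\quad\mbox{if }\alpha<\tfrac12,\qquad
q_\alpha(y)=1+\frac\alpha3\,y+O(y^2)\quad\mbox{if }\alpha\ge\tfrac12 .
\]
If $x$ is bounded and $nx^2\to\infty$, then $\Lambda/n\to0$, and we may define
\[
\Pi_n(x)=\frac{e^{H/2-1}}{\sqrt{\pi\alpha\Lambda}}\,\exp\Big\{-\Lambda\,q_\alpha\Big(\frac\Lambda n\Big)\Big\}.
\]

\begin{theorem}\label{th1}
Let $\alpha\in(0,1)$, $C_1>1$ and $x_0>0$. Then, uniformly in $0<x\le x_0$ as $nx^2\to\infty$,
\begin{equation}\label{main}
\sup P\Big(\max_{1\le k\le n}S_k\ge nx\Big)\sim(C_1-1)\,\Pi_n(x),
\end{equation}
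where the supremum runs over all sequences of supermartingale differences satisfying (\ref{cond}). The same holds for the supremum over conditionally symmetric martingale differences satisfying (\ref{cond}).
\end{theorem}

Since $q_\alpha(y)\ge1$ for small $y\ge0$, Theorem \ref{th1} shows that (\ref{cond}) implies
\[
P\Big(\max_{1\le k\le n}S_k\ge nx\Big)\le C(\alpha,x_0,C_1)\,\Lambda^{-1/2}e^{-\Lambda},\qquad n\ge1,\ 0<x\le x_0 .
\]
The exponent $\Lambda$ is $(8/\alpha)^\alpha$ times the one in (\ref{fgl}). For comparison, Rio's inequality $\|S_n\|_s^2\le(s-1)\sum_i\|X_i\|_s^2$ for martingales, optimized over $s\ge2$, leads to the smaller exponent $(e^{-\alpha}(1-\alpha)^{\alpha-1}+o(1))\Lambda$. Unlike (\ref{fgl}), our result does not cover $x\to\infty$.

The setting of Lesigne and Voln\'y is $\alpha=\frac13$, where the exponent is exactly $(3nx^2/2)^{1/3}$. For $\alpha=\frac12$ we have $\Lambda=x\sqrt n$ and $H=2-2\log2$, which gives (\ref{half}).

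The next theorem allows the moments to vary with $i$. They then enter through a weighted geometric mean, in which early differences count more than late ones. It also gives the exact cost of assuming (\ref{cond}) only on average.

\begin{theorem}\label{th2}
Let $\alpha\in(0,1)$ and $x_0>0$. The following relations hold uniformly in $0<x\le x_0$ as $nx^2\to\infty$.

\emph{(i)} Let $c:[0,1]\to(0,\infty)$ be continuous. Over the supermartingale differences with $E\exp\{|X_i|^p\}\le1+c(i/n)$ for $1\le i\le n$,
\[
\sup P\Big(\max_{1\le k\le n}S_k\ge nx\Big)\sim\exp\Big\{(1-\alpha)\int_0^1u^{-\alpha}\log c(u)\,du\Big\}\,\Pi_n(x).
\]

\emph{(ii)} Let $C_1>1$. Over the supermartingale differences with $\frac1n\sum_{i=1}^nE\exp\{|X_i|^p\}\le C_1$,
\[
\sup P\Big(\max_{1\le k\le n}S_k\ge nx\Big)\sim(1-\alpha)\,e^{\frac\alpha{1-\alpha}}\,(C_1-1)\,\Pi_n(x).
\]
\end{theorem}

The martingales that attain (\ref{main}) depend on $n$. If we give up a polynomial factor, one stationary ergodic sequence serves for all large $n$.

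\begin{corollary}\label{co1}
Let $\alpha\in(0,1)$, $C_1>1$ and $x>0$ be fixed. There is a stationary ergodic sequence of martingale differences satisfying (\ref{cond}) whose partial sums $\widehat S_k$ obey
\[
\log P\Big(\max_{1\le k\le n}\widehat S_k\ge nx\Big)=-\Lambda\,q_\alpha(\Lambda/n)+O(\log n),\qquad n\to\infty .
\]
\end{corollary}

\section{Proof of Theorem \ref{th1}}\label{sec2}
We begin with known facts on bounded martingales.

\begin{lemma}\label{lemb}
Let $(X_i,\F_i)$ be martingale differences with $|X_i|\le1$. Then, for $y\ge0$,
\begin{equation}\label{az}
P\Big(\max_{1\le k\le j}S_k\ge y\Big)\le e^{-y^2/(2j)} .
\end{equation}
If $y/\sqrt j\to\infty$ and $y=o(j^{2/3})$, then, uniformly over such martingales,
\begin{equation}\label{srw}
P\Big(\max_{1\le k\le j}S_k\ge y\Big)\le(1+o(1))\sqrt{\frac{2j}{\pi y^2}}\;e^{-y^2/(2j)},
\end{equation}
with asymptotic equality for the simple random walk $(\Sigma_k)$.
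\end{lemma}

\begin{prf}
Inequality (\ref{az}) is the maximal Azuma--Hoeffding inequality; see \cite{La99}. The comparison with $(\Sigma_k)$ behind (\ref{srw}) goes back to Bentkus; see Dzindzalieta \cite{Dz13}. We recall the argument.

Put $V_j(y)=P(\Sigma_j\ge y)+P(\Sigma_j>y)$ for $y\in\mathbb Z$, and interpolate linearly. Then $2V_{j+1}(y)=V_j(y-1)+V_j(y+1)$ for all real $y$. For integers $y\ge0$, reflection gives $V_j(y)=P(\max_{0\le k\le j}\Sigma_k\ge y)$, which is nondecreasing in $j$. Hence $V_j$ is convex on $[-1,\infty)$. It follows that $V_{j-k}(y-S_k)$, stopped when $S_k\ge y$, is a supermartingale. Every $V_i$ is at least $1$ on $(-\infty,0]$, so the probability in (\ref{srw}) is at most $V_j(y)$. For the simple random walk it equals $V_j(\lceil y\rceil)$. Both claims now follow from Cram\'er's theorem \cite[Ch.~VIII]{P75}, by which $P(\Sigma_j>y)$ is equivalent to the standard normal tail at $y/\sqrt j$ for $0\le y=o(j^{2/3})$.
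\end{prf}

Set $\psi(u)=e^{|u|^p}-1$, $\Pi=\Pi_n(x)$ and
\[
N=nx^2,\quad h=x^2,\quad t_k=kh,\quad\eps=(\log N)^{-4/(1-\alpha)},\quad\ell_0=N^{\alpha(1-\alpha)/2}.
\]
We regard $xS_k$ as a position at time $t_k$. The event of interest is then that level $N$ is reached by time $N$. For $t\in[0,N]$ write
\[
T=t+\ell_0^{1/\alpha},\qquad\tau=N-t,\qquad\tau_k=N-t_k .
\]
Throughout, $N$ is large. The constants $C$ and the symbols $O$, $o$, $\asymp$ depend only on $\alpha$, $x_0$ and the number $K$ below. The exponent $\delta=\delta(\alpha)>0$ may change from line to line, so that $\Od$ absorbs powers of $\log N$.

We prove a weighted statement, which will also give Theorem \ref{th2}.

\begin{lemma}\label{lemw}
Let $\kappa\in C^1[0,N]$ satisfy $|\kappa(N)|\le K$ and $|\kappa'(t)|\le K/T$, and put $\bar\kappa=(1-\alpha)\int_0^1u^{-\alpha}\kappa(uN)\,du$.

\emph{(a)} For supermartingale differences with $\sum_{k\le n}E\psi(X_k)\le Kn$,
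\[
\frac{P(\max_{k\le n}S_k\ge nx)}{e^{\bar\kappa}\,\Pi}\le(1+o(1))\frac{1-\alpha}n\sum_{\eps n<k\le n}\Big(\frac kn\Big)^{-\alpha}\frac{E\psi(X_k)}{e^{\kappa(t_k)}}+o(1).
\]

\emph{(b)} There are conditionally symmetric martingale differences with $E\psi(X_k)\le e^{\kappa(t_k)}$ for $k\le n$ and $P(\max_{k\le n}S_k\ge nx)\ge(1-o(1))e^{\bar\kappa}\Pi$.
\end{lemma}

Theorem \ref{th1} is the case $\kappa\equiv\log(C_1-1)$, because $\frac{1-\alpha}n\sum_{k\le n}(k/n)^{-\alpha}\le1$. For later use, note that $\kappa=O(\log N)$ and $\bar\kappa=O(1)$.

The guiding idea is that on an event of probability $e^{-\ell}$ the moment condition allows steps of size $\ell^{1/p}$. We construct a function $W$ that is almost a martingale along a walk with such steps. The upper bound uses $W$ as a special function in the manner of Burkholder \cite{B84}, after a truncation adapted from \cite{LV01,FGL12}. The lower bound uses $W$ to define a conjugate measure, as in Cram\'er's method; see \cite{FGL13} for its martingale form.

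\medskip\noindent\textbf{Step 1. The exponent.}
For $\beta\in[\frac14,\frac34]$ and $\ell\in\mathbb R$, let $\hat\ell=\max\{\ell,\ell_0\}$ and define the following functions of $\ell$:
\[
\sigma=\hat\ell^{1/p},\qquad\theta=\chi^{-1}\Big(\frac{\beta x}\sigma\Big),\qquad\lambda=\frac\theta{x\sigma},\qquad g=\frac{\sigma\tanh\theta}x-\beta .
\]
They satisfy
\begin{equation}\label{id}
\log\cosh\theta=h\lambda\beta,\qquad\theta\tanh\theta=h\lambda(\beta+g),\qquad\theta^2=h\sigma^2\lambda^2 .
\end{equation}
Moreover, $\sigma^2\lambda/\beta$ and $g/\beta$ are analytic functions of $\beta^2h\hat\ell^{-r}=\Od$, with values $2$ and $1$ at the origin. Put $G_\beta(\ell)=\int_{2\ell_0}^\ell du/\lambda(u)$, and define $L$ by
\begin{equation}\label{defL}
\min_{1/4\le\beta\le3/4}\{\beta N+G_\beta(L)\}=N .
\end{equation}
The left-hand side is continuous and strictly increasing in $L$, with range $\mathbb R$.

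\begin{lemma}\label{lemL}
We have $L=\Lambda q_\alpha(\Lambda/n)+\Od$. Every minimizer in (\ref{defL}) satisfies $\beta=\frac12+\Od$ and $\int_{2\ell_0}^Ldu/(\lambda(u)g(u))=N$.
\end{lemma}

\begin{prf}
For $u\ge\ell_0$,
\[
\frac1{\lambda(u)}=\frac{u^r}{2\beta}\sum_{j=0}^da_j(\beta^2hu^{-r})^j+O(u^{-dr}).
\]
Integrate from $2\ell_0$ to $\Lambda q$, where $q\in[\frac12,2]$. The lower limit contributes $O(\ell_0^{1/\alpha})$ and the remainder contributes $O(\Lambda^{1-dr}\log N)$. Both are $O(N^{1-\alpha-\delta})$, since $0\le1-dr<r$. Using $\Lambda^{1+r}=N/(2\alpha)$ and $h\Lambda^{-r}=2\alpha\Lambda/n$, we get
\[
\beta+G_\beta(\Lambda q)/N=F(\beta,q,\Lambda/n)+O(N^{-\alpha-\delta}).
\]
Now $F(\beta,q,0)=\beta+q^{1/\alpha}/(4\beta)$. So, for $(q,y)$ near $(1,0)$, the function $F$ is strictly convex in $\beta$, its minimum in $\beta$ equals $1$ at $q=q_\alpha(y)$, and $\partial_qF\asymp1$. This gives $L/\Lambda=q_\alpha(\Lambda/n)+O(N^{-\alpha-\delta})$, which is the first claim.

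As $\Lambda/n=\Od$, a minimizer satisfies $\beta+1/(4\beta)=1+\Od$. Hence $\beta=\frac12+\Od$. In particular it is an interior point, so $N+\partial_\beta G_\beta(L)=0$. Differentiating the first identity in (\ref{id}) gives $g\,\partial_\beta\lambda=\lambda$, and the last claim follows.
\end{prf}

From now on $\beta$ is a fixed minimizer and $G=G_\beta$. Then
\begin{equation}\label{est}
\begin{gathered}
\sigma^2\lambda=1+\Od,\qquad g=\tfrac12+\Od,\\
\lambda'(\ell)=-\frac{r\lambda}\ell(1+\Od),\qquad g'(\ell)=O(\ell^{-1-r})\qquad(\ell>\ell_0).
\end{gathered}
\end{equation}
Let $\phi=G^{-1}$. This function is increasing and concave on $\mathbb R$, with $\phi'=\lambda(\phi)$. By (\ref{est}),
\begin{equation}\label{lip}
\max\{\phi,\ell_0\}^{1/\alpha}\ \mbox{ is Lipschitz with constant }O(1).
\end{equation}
Consequently, if $\phi(\zeta)=\ell$ and $\zeta'-\zeta=O(\sigma(\ell))$, then
\begin{equation}\label{slow}
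\phi'(\zeta')=\lambda(\ell)(1+\Od),\qquad\phi(\zeta')=\ell+\Od .
\end{equation}
Define a reference trajectory by
\[
\bar\ell'(t)=\lambda(\bar\ell)g(\bar\ell),\quad\bar\ell(0)=2\ell_0,\qquad z(t)=G(\bar\ell(t)),\qquad\bar s(t)=\beta t+z(t).
\]
Lemma \ref{lemL} gives $\bar\ell(N)=L$ and $\bar s(N)=N$. By (\ref{est}),
\begin{equation}\label{traj}
\begin{gathered}
\bar s'=\beta+g(\bar\ell)=1+\Od,\\
\bar\ell(t)^{1/\alpha}=(2\ell_0)^{1/\alpha}+\frac t{2\alpha}(1+\Od)\asymp T .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Step 2. The function $W$.}
Let $m=n-\lceil\eps^{-6}L^r/h\rceil$ and $M=\tau_m/L^r$. Then $m\sim n$ and $M\sim\eps^{-6}$. For $0\le t\le t_m$ put
\begin{align*}
R(t,D)&=\max_{|\rho|\le\eps^2}\Big\{\rho D-\frac{1+\eps}2\,\tau\rho^2\Big\},\\
b(t)&=\int_0^t\Big(\frac r{2\bar\ell(u)}+\frac{\bar\ell(u)^r}{2(N-u)}+\bar\ell(u)^r\kappa'(u)\Big)du .
\end{align*}
The maximizer $\rho$ is the point of $[-\eps^2,\eps^2]$ nearest to $D/((1+\eps)\tau)$. We have
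\[
0\le R\le\eps^2|D|,\qquad\partial_DR=\rho,\qquad\partial_tR=(1+\eps)\rho^2/2 .
\]
These two derivatives are locally Lipschitz with constant $O(1/\tau)$. With $\mu(t)=1/T+1/\tau$, we also have
\[
\sum_{k\le m}h\mu(t_k)=O(\log N),\qquad b'=O(T^{1-\alpha}\mu),\qquad b=O(T^{1-\alpha}\log N).
\]

Take $\omega=(\eps N)^{1-\alpha}\log^2N$ in the proof of (a), and $\omega=0$ in the proof of (b). In both cases $\omega=o(L^r)$. Define
\begin{gather*}
\zeta(t,s)=s-\beta t-R(t,s-\bar s(t))+b(t)-\omega,\\
f(t,s)=\phi(\zeta(t,s)),\qquad W(t,s)=e^{f(t,s)-\kappa(t)} .
\end{gather*}
These three functions increase in $s$. At a point $(t,s)$ we use the following notation: $\ell=f(t,s)$, $D=s-\bar s(t)$, $\rho=\partial_DR(t,D)$, the functions $\sigma,\theta,\lambda,g$ are evaluated at $\ell$, and
\[
\vartheta=\theta(1-\rho),\qquad v=\frac{\bar s(t+h)-\bar s(t)}h .
\]
If $s\le3N$, then $\zeta\le4N$, and so
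\begin{equation}\label{glob}
\hat\ell=O(N^\alpha),\qquad\sigma^2\asymp1/\lambda=O(N^{1-\alpha}),\qquad\sigma^2/\tau=O(\eps^6).
\end{equation}

Call $(t,s)$ \emph{regular} if $|\rho|\le\eps^2/2$, $|D|\le\eps T$ and $\omega\le T^{1-\alpha}\log^2N$. At a regular point,
\[
|\zeta-z(t)|=|D-R+b-\omega|\le2|D|+CT^{1-\alpha}\log^2N\le3\eps T .
\]
On this range $(g\circ\phi)'=O(T^{\alpha-2})$, by (\ref{est}), (\ref{lip}) and (\ref{traj}). Hence, at a regular point,
\begin{equation}\label{reg}
\begin{gathered}
\ell=\bar\ell(t)(1+O(\eps))>\tfrac32\ell_0,\qquad\lambda\asymp T^{\alpha-1},\\
|v-\beta-g|\le CT^{\alpha-2}\big(|D|+T^{1-\alpha}\log^2N\big).
\end{gathered}
\end{equation}

The first property of $W$ concerns a step of size $\pm\sigma$.

\begin{lemma}\label{lem1}
For $t\le t_{m-1}$ and $s\le2N$, define $e_\pm$ by
\[
\frac{W(t+h,s\pm x\sigma)}{W(t,s)}=\frac{e^{\pm\vartheta}}{\cosh\vartheta}\,\exp\{h\lambda e_\pm\}.
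\]
At a regular point,
\begin{equation}\label{ereg}
\lambda e_\pm=-\lambda\rho^2\Big(\frac\eps2+\Od+O(\tau T^{\alpha-2})\Big)+O(\eps\mu(t)).
\end{equation}
If $t\ge\eps N$ and the point is not regular, then $e_\pm\le-\eps^5/9$.
\end{lemma}

\begin{prf}
The arguments of $R$ change by $(h,\pm x\sigma-hv)$. By Taylor's formula, the increment of $\zeta$ is
\[
\Delta_\pm=\pm x\sigma(1-\rho)+h\Big(-\beta+\rho v-\frac{1+\eps}2\rho^2-A_\pm\frac{\sigma^2}{2\tau}\Big)+b(t+h)-b(t),
\]
where $A_\pm=O(1)$. At a regular point the whole step stays in the region where $R=D^2/(2(1+\eps)\tau)$, so that $A_\pm=1+O(\eps)$.

In all cases $\Delta_\pm^2=h\sigma^2(1+O(\eps))$. Since $\phi''=\lambda'(\phi)\lambda(\phi)$, relations (\ref{est}) and (\ref{slow}) give
\[
\phi(\zeta+\Delta_\pm)-\phi(\zeta)=\lambda\Delta_\pm-h\lambda B_\pm\frac r{2\hat\ell},
\]
where $B_\pm=O(1)$, and $B_\pm=1+O(\eps)$ at a regular point. By (\ref{id}) and $\theta=\Od$,
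\[
\log\cosh\vartheta=h\lambda\Big(\beta-\rho(\beta+g)+\frac{\rho^2}2(1+\Od)\Big).
\]
Combining the three displays, we obtain
\[
e_\pm=\rho(v-\beta-g)-\Big(\frac\eps2+\Od\Big)\rho^2+\mathcal E_\pm,
\]
where
\[
\mathcal E_\pm=\frac1h\int_t^{t+h}\Big(b'(u)-\frac{\kappa'(u)}\lambda\Big)du-A_\pm\frac{\sigma^2}{2\tau}-B_\pm\frac r{2\hat\ell}.
\]

At a regular point, (\ref{est}) and (\ref{reg}) show that the three terms of $b'$ cancel the three other terms in $\mathcal E_\pm$, each with relative error $O(\eps)$. Thus $\lambda\mathcal E_\pm=O(\eps\mu)$. Also $|D|=(1+\eps)\tau|\rho|$, so (\ref{reg}) gives
\[
\lambda|\rho(v-\beta-g)|\le C\lambda\rho^2\tau T^{\alpha-2}+C\eps/T .
\]
This proves (\ref{ereg}).

For $t\ge\eps N$, the condition $|\rho|\le\eps^2/2$ alone implies regularity. So at a point that is not regular, $\eps\rho^2/2>\eps^5/8$. On the other hand $v-\beta-g=\Od$, and $\mathcal E_\pm=O(\eps^6)$ by (\ref{glob}). The last assertion follows.
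\end{prf}

The second property compares an arbitrary centered step with the step $\pm\sigma$. We need it also for the simpler function
\[
f_0(t,s)=\phi(s-\beta t+G(0)),
\]
for which (\ref{glob}) holds as well. Put $\sigma_\pm=(L\pm\sqrt L)^{1/p}$.

\begin{lemma}\label{lem2}
Let $f_*$ be $f$ or $f_0$, and let $t\le t_{m-1}$ and $s\le2N$. Evaluate $\sigma$ and $\lambda$ at $\ell=f_*(t,s)$, and put $\gamma=r\lambda/(2\hat\ell)$ and $U(u)=\exp f_*(t+h,s+xu)$. If $EX=0$ and $|X|\le\sigma_+$, then
\begin{align}
EU(X)-\frac{U(\sigma)+U(-\sigma)}2&\le h\gamma\big(E\psi(X)-(1-C\eps)e^\ell\big),\label{ch1}\\
EU(X)-\frac{U(\sigma)+U(-\sigma)}2&\le hN^{-2}E\psi(X)+Ch\gamma e^\ell\log N.\label{ch2}
\end{align}
\end{lemma}

\begin{prf}
Let $\widetilde U$ be $U$ minus the affine function that agrees with $U$ at $\pm\sigma$. The left-hand sides equal $E\widetilde U(X)$, so it suffices to bound $\widetilde U(u)$ for $|u|\le\sigma_+$. By the remainder formula for linear interpolation, $\widetilde U(u)$ is $(u^2-\sigma^2)/2$ times a weighted average of $U''$ over the smallest interval containing $u$ and $\pm\sigma$. By (\ref{est}) and (\ref{glob}), we have $\phi''=O(\phi'^2/\ell_0)$ and $\partial_D^2R=O(\eps^6\phi')$. Therefore
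\[
U''=hU\phi'^2(1+O(\eps))\quad\mbox{a.e.\ on this interval.}
\]
Note also that $N^{-2}\le\gamma\le1$.

Suppose first that $|u|^p>2\hat\ell$. By (\ref{lip}), $U\le\exp\{\hat\ell+C|u|^\alpha\}$ on $[-|u|,|u|]$. Since $\alpha<p$ and $|u|^p>2\ell_0$,
\[
\widetilde U(u)\le h\exp\{\tfrac23|u|^p\}\le hN^{-2}(\psi(u)-e^\ell).
\]
This implies the pointwise forms of both (\ref{ch1}) and (\ref{ch2}).

Suppose now that $|u|^p=\hat\ell+y$ with $|y|\le\hat\ell$. Then $U''=he^\ell\lambda^2(1+O(\eps))$ by (\ref{slow}), and $u^2-\sigma^2=\sigma^2((1+y/\hat\ell)^r-1)$. Hence
\[
\widetilde U(u)=h\gamma e^\ell\,\eta y,
\]
where $\eta\asymp1$, and $\eta=1+O(\eps)$ if $|y|\le\eps\hat\ell$. We claim that
\[
\eta y\le e^y-1+C\eps,\qquad\gamma\eta y\le N^{-2}e^y+C\gamma\log N .
\]
For $|y|\le\eps\hat\ell$, the first bound follows from $\eta y-e^y\le\eta\log\eta-\eta$. For $|y|>\eps\hat\ell$ it holds because $\eps\hat\ell\to\infty$. The second bound is seen by separating $y\le3\log N$ from $y>3\log N$. It remains to use $e^{\ell+y}\le\psi(u)+e^\ell e^{-\ell_0}$.
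\end{prf}

The third property is the value of $W$ at time $t_m$. This is where the constant in $\Pi$ arises. Let $J(w)=R(t_m,\tau_mw)/\tau_m$. Then
\[
0\le J(w)\le\min\{w^2/2,\ \eps^2|w|\},\qquad J(w)=\frac{w^2}{2(1+\eps)}\quad\mbox{for }|w|\le\eps^2 .
\]

\begin{lemma}\label{lem3}
Let $s=N-\tau_m(1-w)$ with $|w|\le\sqrt L$. Then
\begin{equation}\label{term}
e^{\bar\kappa}\,\Pi\,W(t_m,s)=\sqrt{\frac2{\pi M}}\,\exp\Big\{M\Big(w-\frac12-J(w)\Big)+o(1)(1+|w|)\Big\}.
\end{equation}
\end{lemma}

\begin{prf}
By (\ref{est}) and (\ref{traj}),
\[
(\bar\ell^r)'=\frac r{2\bar\ell}(1+\Od),\qquad\frac{\bar\ell(t)^r}{L^r}=\Big(\frac tN\Big)^{1-\alpha}+\Od .
\]
So, up to $o(1)$, the three terms of $L^{-r}b(t_m)$ are
\[
1,\qquad\frac12\log\frac N{\tau_m}-\frac H2,\qquad\kappa(N)-\bar\kappa,
\]
the last one by integration by parts. Moreover, $N/\tau_m\sim2\alpha\Lambda/M$ and $\kappa(t_m)=\kappa(N)+o(1)$.

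By (\ref{traj}), $D=\tau_m(w+\Od)$. Since $z(N)=(1-\beta)N$, it follows that
\[
\zeta(t_m,s)-z(N)=\tau_m\Big(w-\frac12-J(w)+\Od\Big)+b(t_m)-\omega .
\]
This quantity is $O(N^{1-\delta})$. By (\ref{lip}), $\phi'=L^{-r}(1+\Od)$ between $z(N)$ and $\zeta(t_m,s)$. As $\phi(z(N))=L$, we get
\begin{align*}
\log W(t_m,s)={}&L+M\Big(w-\frac12-J(w)\Big)+1-\frac H2\\
&+\frac12\log\frac{2\alpha\Lambda}M-\bar\kappa+o(1)(1+|w|).
\end{align*}
By Lemma \ref{lemL}, $\Pi\sim e^{H/2-1-L}/\sqrt{\pi\alpha\Lambda}$, and (\ref{term}) follows.
\end{prf}

\noindent\textbf{Step 3. Proof of Lemma \ref{lemw}(a).}
We first pass to bounded martingale differences without increasing $|X_k|$. For an integrable $\F_k$-measurable $Y$, let $c_\pm=E(Y^\pm|\F_{k-1})$ and
\[
Y^\circ=\min\{c_+,c_-\}\Big(\frac{Y^+}{c_+}-\frac{Y^-}{c_-}\Big),\qquad\mbox{with }0/0=0 .
\]
Then $Y^\circ$ is conditionally centered and lies between $0$ and $Y$. Also $E|Y-Y^\circ|=E|E(Y|\F_{k-1})|$, and $Y^\circ\ge Y$ if $c_+\le c_-$. Replacing $X_k$ by $X_k^\circ$, we may assume that $(S_k)$ is a martingale.

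Next let $Y_k=X_k\mathbf 1_{\{|X_k|\le\sigma_+\}}$. Then
\[
E(Y_k-Y_k^\circ)^2\le\sigma_+E|E(Y_k|\F_{k-1})|\le EX_k^2\mathbf 1_{\{|X_k|>\sigma_+\}},
\]
and therefore
\[
E(X_k-Y_k^\circ)^2\le2EX_k^2\mathbf 1_{\{|X_k|>\sigma_+\}}\le\frac{2\sigma_+^2}{\psi(\sigma_+)}E\psi(X_k).
\]
By Doob's inequality and $\psi(\sigma_+)=e^{L+\sqrt L}-1$,
\[
P\Big(\max_{k\le n}\,x\sum_{i\le k}(X_i-Y_i^\circ)\ge1\Big)\le\frac{2KN\sigma_+^2}{\psi(\sigma_+)}=o(\Pi).
\]
We now replace $X_k$ by $Y_k^\circ$, and stop $s_k=xS_k$ as soon as $s_k\ge N-1$. Thus it suffices to bound $P(s_n\ge N-1)$ for a martingale with $|X_k|\le\sigma_+$ and $s_k\le2N$. Put $W_k=W(t_k,s_k)$ and $k_1=\lceil\eps n\rceil$.

\smallskip\emph{Times $k\le k_1$.} By concavity of $\phi$ and (\ref{id}), with $\ell=f_0(t,s)$,
\[
\frac12\sum_\pm e^{f_0(t+h,s\pm x\sigma)}\le e^{\ell-h\lambda\beta}\cosh\theta=e^\ell .
\]
Apply (\ref{ch1}) conditionally at each step. Since $f_0(0,0)=0$ and $\gamma\le1$, we get
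\[
E\exp f_0(t_{k_1},s_{k_1})\le1+KN .
\]
Let $t=t_{k_1}\in[\eps N,2\eps N]$, $s\le2N$ and $y=s-\beta t+G(0)$. We have $|G(0)|+|b(t)|\le\omega/2$, so concavity gives
\[
f(t,s)\le f_0(t,s)-\phi'(y)(R+\omega/2).
\]
If $s\le4\eps N$, then $\phi'(y)\ge(\eps N)^{\alpha-1}/C$. If $s>4\eps N$, then $D\ge\eps N$, so $R\ge\eps^3N/2$, while $\phi'(y)\ge N^{\alpha-1}/C$. In both cases $f\le f_0-C^{-1}\log^2N$. As $\kappa=O(\log N)$, we conclude that $EW_{k_1}=o(1)$.

\smallskip\emph{Times $k_1<k\le m$.} We claim that
\begin{equation}\label{rec}
\begin{aligned}
E(W_k|\F_{k-1})\le{}&W_{k-1}\exp\Big\{-\frac{1-\alpha}k+C\eps h\mu(t_{k-1})\Big\}\\
&+(1+C\eps)\frac{1-\alpha}k\,\frac{E(\psi(X_k)|\F_{k-1})}{e^{\kappa(t_k)}} .
\end{aligned}
\end{equation}
Here $t_{k-1}\ge\eps N$. Suppose that $(t_{k-1},s_{k-1})$ is regular. Then $\tau T^{\alpha-2}=\Od$, so $\lambda e_\pm\le C\eps\mu$ by (\ref{ereg}). By (\ref{traj}) and (\ref{reg}),
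\[
h\gamma=\frac{hr}{2\ell^{1/\alpha}}(1+O(\eps))=\frac{1-\alpha}k(1+O(\eps)).
\]
So (\ref{rec}) follows from Lemma \ref{lem1} and (\ref{ch1}). If the point is not regular, Lemma \ref{lem1} and (\ref{ch2}) give
\[
E(W_k|\F_{k-1})\le W_{k-1}\big(e^{-h\lambda\eps^5/9}+Ch\gamma\log N\big)+\frac{E(\psi(X_k)|\F_{k-1})}{nN\,e^{\kappa(t_k)}} .
\]
Both $h\gamma\log N$ and $1/k$ are $O(h\lambda N^{-\delta})$, the latter by (\ref{glob}). Hence the factor of $W_{k-1}$ is at most $1-(1-\alpha)/k$, and (\ref{rec}) holds again.

Taking expectations in (\ref{rec}) and iterating, we obtain
\begin{equation}\label{EW}
EW_m\le(1+o(1))\sum_{k_1<k\le m}\frac{1-\alpha}k\Big(\frac kn\Big)^{1-\alpha}\frac{E\psi(X_k)}{e^{\kappa(t_k)}}+o(1).
\end{equation}

\smallskip\emph{Times $k>m$.} Let $P_m=P(s_n\ge N-1|\F_m)$. We show that
\begin{equation}\label{last}
P_m\le(1+o(1))\,e^{\bar\kappa}\Pi W_m+o(\Pi).
\end{equation}
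Write $s_m=N-\tau_m(1-w)$. We apply Lemma \ref{lemb} conditionally to the differences $X_{m+i}/\sigma_+$, with $j=n-m\ge N^{1-\alpha}$ and $y=(N-1-s_m)/(x\sigma_+)$. Here
\begin{equation}\label{yj}
y/\sqrt j=\sqrt M\,(1-w)(1+\Od)+\Od .
\end{equation}
There are four cases.
\begin{itemize}
\item If $-5\le w\le2\eps^2$, then (\ref{srw}) gives $P_m\le(1+o(1))\sqrt{2/(\pi M)}\,e^{-M(1-w)^2/2}$. Now use (\ref{term}) and $J(w)\le w^2/2$.
\item If $2\eps^2<w\le1$, then $w^2/2-J(w)\ge\eps^4/2$, and $M\eps^4/\log M\to\infty$. So (\ref{term}) and (\ref{az}) give $e^{\bar\kappa}\Pi W_m\ge2e^{-M(1-w)^2/2}\ge P_m$. By monotonicity of $W$, we also get $e^{\bar\kappa}\Pi W_m\ge1$ for $w>1$.
\item If $-\sqrt L\le w<-5$, then (\ref{az}) gives $P_m\le e^{-M(1+|w|)^2/3}\le e^{-4M|w|/3}$, while (\ref{term}) is at least $e^{-6M|w|/5}$.
\item If $w<-\sqrt L$, then (\ref{az}) gives $P_m\le e^{-ML/3}=o(\Pi)$.
\end{itemize}
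This proves (\ref{last}). Together with (\ref{EW}), it yields part (a).

\medskip\noindent\textbf{Step 4. Proof of Lemma \ref{lemw}(b).}
Now $\omega=0$. Let $(\xi_k)$ be independent Rademacher variables, and consider the increasing function
\[
\Gamma(t)=\frac{T^{1-\alpha/2}\log N}{\sqrt{N\tau}} .
\]
Starting from $s_0=0$, define
\[
\ell_k=f(t_k,s_k),\qquad s_{k+1}=s_k+x\sigma(\ell_k)\xi_{k+1},\qquad D_k=s_k-\bar s(t_k),
\]
and $W_k=W(t_k,s_k)$. Let $\nu$ be the first $k\le m$ with $|D_k|>\tau_k\Gamma(t_k)$, and let $\nu=\infty$ if there is no such $k$.

We have $\Gamma(t_m)=O(\eps^3\log N)$ and $\tau\Gamma\le T^{1-\alpha/2}\log N\le\eps T$. Hence every point visited before $\nu$ is regular. At such a point $\lambda\rho^2\le\lambda\Gamma^2\le C\tau^{-1}\log^2N$. By (\ref{ereg}), the sum of $h\lambda|e_\pm|$ over these points is at most
\[
C\int_0^{t_m}\Big(\Big(\frac\eps\tau+T^{\alpha-2}\Big)\log^2N+\eps\mu\Big)dt=O(\eps\log^3N)+\Od=o(1).
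\]
Let $\vartheta_k$ be the value of $\vartheta$ at $(t_k,s_k)$, and define a probability measure by $dQ=Z_m\,dP$, where
\[
Z_k=\prod_{i=1}^{\min\{k,\nu\}}\frac{e^{\vartheta_{i-1}\xi_i}}{\cosh\vartheta_{i-1}} .
\]
Lemma \ref{lem1} then shows that, uniformly in $k\le m$,
\begin{equation}\label{dens}
W_k=(1+o(1))\,W_0Z_k\quad\mbox{on }\{\nu>k\}.
\end{equation}

We next prove that $Q(\nu>m)\to1$. Let $k\le\min\{\nu,m\}$, and evaluate all quantities without index at $(t_{k-1},s_{k-1})$. Under $Q$, the conditional mean of $s_k-s_{k-1}$ is
\[
x\sigma\tanh\vartheta=h\big(\beta+g-\rho(1+\Od)\big),\qquad\mbox{where }\rho=\frac D{(1+\eps)\tau}.
\]
By (\ref{reg}), $|v-\beta-g|\le CT^{\alpha/2-1}\log N=C\Gamma T^{\alpha-2}\sqrt{N\tau}$. Therefore the increment
\[
\frac{D_k}{\tau_k}-\frac{D_{k-1}}{\tau_{k-1}}=\frac{s_k-s_{k-1}-hv+hD/\tau}{\tau_k}
\]
has conditional mean $O\big(h\Gamma(\eps/\tau+T^{\alpha-2}\sqrt{N/\tau})\big)$ and conditional variance $O(hT^{1-\alpha}/\tau^2)$. Sum these bounds, using the monotonicity of $\Gamma$ and $T$ and the identity $\int_0^t(N-u)^{-2}du=t/(N\tau)$. We find that the process $D_k/\tau_k$, stopped at $\nu$, has the form $\mathcal M_k+o(\Gamma(t_k))$, where $\mathcal M$ is a $Q$-martingale with
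\[
E_Q\mathcal M_k^2\le C\,\Gamma(t_k)^2/\log^2N .
\]
Since $1/N\le\Gamma\le1$, the indices $k\le m$ split into $O(\log N)$ blocks, on each of which $\Gamma(t_k)$ varies by a factor of at most $2$. Doob's inequality on each block gives
\[
Q(\nu\le m)\le Q\big(|\mathcal M_k|>\Gamma(t_k)/2\mbox{ for some }k\le m\big)=O(1/\log N).
\]

We can now define the martingale. Note that $W_0=e^{2\ell_0-\kappa(0)}\to\infty$. Let $I$ be a $\{0,1\}$-valued variable, independent of $(\xi_k)$, with $P(I=1)=(1-\eta_N)/W_0$, where $\eta_N\downarrow0$ is chosen below. Put $\F_k=\sigma(I,\xi_1,\dots,\xi_k)$ and
\[
X_k=\begin{cases}I\,\mathbf 1_{\{\nu>k-1\}}\,\sigma(\ell_{k-1})\,\xi_k,&k\le m,\\ I\,\mathbf 1_{\{\nu>m\}}\,\sigma_-\,\xi_k,&m<k\le n.\end{cases}
\]
These are conditionally symmetric martingale differences.

On $\{\nu>m\}$ we have $s_m=N-\tau_m(1-w)$ with $w=O(M^{-1/2}\log N)$. Thus $M|J(w)-w^2/2|=O(\eps\log^2N)=o(1)$, and (\ref{term}) becomes
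\begin{equation}\label{match}
e^{\bar\kappa}\Pi W_m\sim\sqrt{\frac2{\pi M}}\,e^{-M(1-w)^2/2}.
\end{equation}
In particular $\ell_m=L+O(M)\ge\sigma_-^p$ on this event. Also $\sigma(\ell_i)^p=\ell_i$ on $\{\nu>i\}$, by (\ref{reg}). So, with $i=\min\{k-1,m\}$, relation (\ref{dens}) gives
\[
E\psi(X_k)\le P(I=1)\,E\big(e^{\ell_i}\mathbf 1_{\{\nu>i\}}\big)\le(1-\eta_N)(1+o(1))\,e^{\kappa(t_i)} .
\]
Since $\kappa(t_i)=\kappa(t_k)+o(1)$ uniformly in $k$, this is at most $e^{\kappa(t_k)}$ if $\eta_N$ tends to $0$ slowly enough.

Finally, on $\{I=1,\nu>m\}$ the last $j=n-m$ steps form a simple random walk multiplied by $\sigma_-$. The number $y=(N-s_m)/(x\sigma_-)$ satisfies (\ref{yj}). By the case of equality in (\ref{srw}) and by (\ref{match}), the conditional probability that $xS_k$ reaches $N$ during these steps is $(1+o(1))e^{\bar\kappa}\Pi W_m$. Using (\ref{dens}) once more,
\begin{align*}
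P\Big(\max_{k\le n}S_k\ge nx\Big)&\ge(1-o(1))\,e^{\bar\kappa}\Pi\,P(I=1)\,W_0\,Q(\nu>m)\\
&=(1-o(1))\,e^{\bar\kappa}\Pi .
\end{align*}
This proves Lemma \ref{lemw}, and with it Theorem \ref{th1}.

\section{Proof of Theorem \ref{th2}}\label{sec3}
For (i), suppose first that $c$ is continuously differentiable, and take $\kappa(t)=\log c(t/N)$ in Lemma \ref{lemw}. The moment condition reads $E\psi(X_k)\le e^{\kappa(t_k)}$, so parts (a) and (b) give matching bounds $(1+o(1))e^{\bar\kappa}\Pi$. A continuous positive $c$ lies between two smooth positive functions whose ratio is arbitrarily close to $1$. Since the supremum is monotone in $c$, the general case follows.

For (ii), the condition reads $\sum_{k\le n}E\psi(X_k)\le(C_1-1)n$. Choose $\kappa$ so that
\[
e^{\kappa(t)}=(1-\alpha)(C_1-1)(T/N)^{-\alpha}.
\]
Then $|\kappa'|=\alpha/T$ and $\sum_{k\le n}e^{\kappa(t_k)}\le(C_1-1)n$. So the martingale of Lemma \ref{lemw}(b) is admissible. For $k>\eps n$ we have, uniformly,
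\[
(1-\alpha)(k/n)^{-\alpha}e^{-\kappa(t_k)}\sim1/(C_1-1).
\]
Hence Lemma \ref{lemw}(a) bounds every admissible probability by $(1+o(1))e^{\bar\kappa}\Pi$. By dominated convergence,
\[
\bar\kappa-\log\big((1-\alpha)(C_1-1)\big)\to-\alpha(1-\alpha)\int_0^1u^{-\alpha}\log u\,du=\frac\alpha{1-\alpha},
\]
which gives the constant in (ii).

\section{Proof of Corollary \ref{co1}}\label{sec4}
The upper bound is contained in Theorem \ref{th1}. For the lower bound, let $n_0$ be large. For $n\ge n_0$, let $(X_k^{(n)})_{k\le n}$ be the differences built in Step 4 with $\kappa\equiv\log(C_1-1)$. Each $X_k^{(n)}$ is a function of $(I,\xi_1,\dots,\xi_k)$.

Consider the following Markov chain on the countable set of states $(n,k,I,\xi_1,\dots,\xi_k)$, where $n\ge n_0$ and $1\le k\le n$. If $k<n$, the chain appends an independent sign. If $k=n$, it starts a new block: it draws a length $n'\ge n_0$ with probability proportional to $(n')^{-3}$, then the variable $I$ that belongs to $n'$, and then a first sign. The chain is irreducible. It is positive recurrent because the mean block length is finite. Hence its stationary version is ergodic.

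Let $\widehat X_i$ be the value of $X_k^{(n)}$ at the state occupied at time $i$. This is a stationary ergodic sequence of martingale differences for the filtration of the chain. The law of $\widehat X_i$ is a mixture of the laws of the $X_k^{(n)}$, so (\ref{cond}) holds. The probability that a block of length $n$ starts at time $1$ is a constant multiple of $n^{-3}$. By Lemma \ref{lemw}(b), there is therefore a constant $c>0$ such that, for all large $n$,
\[
P\Big(\max_{1\le k\le n}\widehat S_k\ge nx\Big)\ge c\,n^{-3}\,\Pi_n(x).
\]
Taking logarithms gives the result.

\end{document}
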